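# Fixed-Budget Pure Exploration without Unnecessary Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a pure exploration algorithm must pay for arms that play no part in proving its answer. For Combinatorial Pure Exploration with the Bottleneck reward function (CPE-B), Du, Kuroki and Chen removed such arms from the leading term of a fixed-confidence bound. Their lower-order term and their fixed-budget bound still involve all $n$ arms.

We show that in the fixed-budget setting the dependence can be removed completely. Given the budget and a target error $\delta$, our algorithm succeeds with
$$O\Big(\Big(\sum_e \Delta_e^{-1}\Big)^2+\sum_e \Delta_e^{-2}\,\ln\delta^{-1}\Big)$$
samples, where $\Delta_e$ are the gaps and both sums run over one unknown certificate of optimality. The bound does not depend on $n$ and hides no logarithm. The algorithm runs in polynomial time on paths, matchings and spanning trees. We prove a matching lower bound, and show that no fixed-confidence algorithm has such a guarantee.

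We then prove that the same phenomenon holds for **every** identification problem with bounded means and a unique answer. If $\tau$ is any feasible allocation in the standard change-of-measure program, then a budget of $O(\|\tau\|_1\ln\delta^{-1}+S\ln 2S)$ suffices, where $S=(\sum_e\sqrt{\tau_e})^2$.

## 1 Introduction

In pure exploration for multi-armed bandits [3, 13], a learner samples arms in order to answer a question about their means. In Combinatorial Pure Exploration (CPE) [9], the question is which member of a family of arm sets, called super arms, has the largest reward. Du, Kuroki and Chen [11] introduced the bottleneck version, CPE-B, in which a super arm is worth as much as its weakest base arm. A typical task is to find the widest route in a network by probing its links.

The special feature of CPE-B is that a few arms can prove the answer. One weak link disqualifies a route, whatever its other links are. The central question of [11] is how to avoid paying for the remaining, *unnecessary*, arms. In the fixed-confidence (FC) setting they achieve this for the coefficient of $\ln\delta^{-1}$. In the fixed-budget (FB) setting their algorithm BSAR pays for every arm. They close by asking for an FB lower bound and for a study of general nonlinear rewards.

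In this paper, we show that a fixed-budget learner need not pay for unnecessary arms, at any error level and for any reward function.

**Challenges.** Consider $k$ disjoint $s$-$t$ paths with $k$ edges each. All edges have mean $\Delta$, except that every path but one hides a single edge of mean $0$. Only $2k-1$ of the $k^2$ edges are necessary. The guarantee for BSAR requires a budget of order $k^2\Delta^{-2}\ln k\,\ln(k/\delta)$. We show that the optimal budget is $\Theta(k^2\Delta^{-2}+k\Delta^{-2}\ln\delta^{-1})$.

There are two obstacles. (i) The learner does not know the necessary arms, and in general its budget may be too small to play every arm once. (ii) The explore-then-verify scheme [17, 8, 11] restarts after a wrong guess. This is cheap in expectation, but making all guesses fail with probability at most $\delta$ multiplies the search cost by $\ln\delta^{-1}$.

**Contributions.**

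1. We give an algorithm, BCert, whose budget depends only on the gaps in one certificate (Theorem 1). It runs in polynomial time on paths, matchings and spanning trees.
2. We prove an FB lower bound that matches both terms up to a universal constant (Theorem 2).
3. We show that such a guarantee is impossible in the FC setting, and that the target error is needed as an input (Theorem 3).
4. We extend the result to arbitrary identification problems, including CPE with any reward function (Theorem 4). On every instance, the coefficient of $\ln\delta^{-1}$ is within a universal constant of the FC lower bound.

All proofs are in the Appendix.

### 1.1 Related Work

In the FC setting, change of measure gives an instance-wise lower bound [19, 13]. Chen et al. [8] attain it up to a constant for general identification problems, with additional terms that are polynomial in $n$. These results concern the expected stopping time.

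In the FB setting, Balagopalan et al. [4] convert high-probability FC guarantees into FB guarantees with a logarithmic loss. By Theorem 3, our bounds can be smaller than every FC bound by a factor of order $n$, so they cannot come from such a conversion. Li, Nguyen and Jun [22] study depth-two max-min trees, that is, CPE-B on disjoint paths. Their upper bound involves all leaves and their lower bound only the critical ones. Theorem 1 shows that, once $\delta$ is given, only the critical leaves multiply $\ln\delta^{-1}$.

Limits on FB algorithms that receive no tuning input are studied in [6, 21, 10]. Katz-Samuels and Jamieson [18] obtain bounds that need not grow with $n$ when many arms are acceptable answers. In our problems the answer is unique.

Our starting idea comes from noiseless query complexity. Certificates for different answers must contradict each other, and so decision-tree depth is at most quadratic in certificate size [5, 23]. Jain et al. [16] sample from weighted certificates, and Charikar et al. [7] allow known query prices. For noisy queries, Kenyon and King [20] use certificate size to reduce the logarithmic overhead, with a bound linear in $n$. We must handle real means with unknown gaps, avoid the overhead altogether, and keep the quadratic term separate from $\ln\delta^{-1}$.

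## 2 Problem Formulation

There are $n$ base arms. Playing arm $e$ returns an independent reward $X$ with unknown mean $w(e)\in[0,1]$ and
$$\mathbb E\exp(s(X-w(e)))\le \exp(s^2/2)\qquad\text{for all } s\in\mathbb R .$$
By rescaling, this covers $R$-sub-Gaussian rewards whose means lie in a known interval of length $R$.

The learner knows a decision class $\mathcal M\subseteq 2^{[n]}$. The value of $M\in\mathcal M$ is $\min_{e\in M}w(e)$. As in [11], the best super arm $M_*$ is unique. It is therefore inclusion-minimal, and we assume that no member of $\mathcal M$ contains another and that $|\mathcal M|\ge2$. Let $\mathtt{OPT}$ be the value of $M_*$, and let $\mathtt{SEC}$ be the largest value of any other super arm.

The learner receives a budget $T$ and a target error $\delta\in(0,1/\mathrm e]$. It must return a super arm after at most $T$ plays. We write $L=\ln\delta^{-1}\ge1$.

**Definition 1 (Certificate and Gaps).** A *certificate* is a set $M_*\cup B$, where $B\subseteq\{e: w(e)\le\mathtt{SEC}\}$ meets every super arm other than $M_*$. Put $\Delta_e=w(e)-\mathtt{SEC}$ for $e\in M_*$ and $\Delta_e=\mathtt{OPT}-w(e)$ for $e\in B$, and let
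$$A=\sum_{e\in M_*\cup B}\frac1{\Delta_e},\qquad H=\sum_{e\in M_*\cup B}\frac1{\Delta_e^2}.$$

The set $B$ is a blocking set in the sense of Edmonds and Fulkerson [12]. One choice is the set of bottlenecks of all sub-optimal super arms. For that choice our gaps equal the FC gaps of [11], and $H$ is at most their sum over necessary arms. Our results hold for every choice of $B$.

## 3 Algorithm for the Fixed-Budget Setting

In each round, BCert finds a cheap candidate certificate, votes for its super arm and tests one of its assertions. Assertions become cheaper when the data support them. If every candidate is expensive, the algorithm discards part of its evidence.

### 3.1 Literals and Proposals

A *literal* is a tuple $\lambda=(e,\varepsilon,u,\sigma)$, where $e\in[n]$, $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon>\frac1{6T}$, $u\in\varepsilon\mathbb Z\cap[0,1]$, and $\sigma\in\{+1,-1\}$. It is *true* if $\sigma(w(e)-u)\ge\varepsilon$. Its *opposite* $\bar\lambda$ has the other sign, and we write $\varepsilon_\lambda$ for its scale.

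For $a\in[0,1]$ and $d\in[1/T,1]$, we encode the assertion $\sigma(w(e)-a)\ge0$ at resolution $d$ by the set of literals
$$\Lambda_\sigma(e,a,d)=\{(e,\varepsilon,u,\sigma):\ \varepsilon>d/6,\ \ \varepsilon\le\sigma(a-u)<5\varepsilon\}.$$
If the assertion holds, all these literals are true.

Let $G=\{0,\frac1T,\dots,1\}$. A *proposal* is a pair $(M,x)$, where $M\in\mathcal M$ and $x$ is a vector indexed by literals, of the form
$$x=\sum_{e\in M}\mathbf 1_{\Lambda_+(e,\,a_e,\,a_e-\theta)}+\sum_{e\in[n]}y_e\,\mathbf 1_{\Lambda_-(e,\,b_e,\,\theta-b_e)}. \tag{1}$$
Here $\theta,a_e,b_e\in G$ satisfy $b_e<\theta<a_e$, and $y\ge0$ satisfies $\sum_{e\in M'}y_e\ge1$ for all $M'\in\mathcal M\setminus\{M\}$. Thus a proposal asserts that $M$ lies above $\theta$ and that a fractional blocking set of its rivals lies below $\theta$.

### 3.2 Algorithm BCert

> **Algorithm 1: BCert, for CPE-B in the FB setting**
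>
> **Input:** $\mathcal M$, $T$ and $\delta$. Set $Z=\sqrt{T/6}$, $\Gamma=Z/(4L)$, and $c_\lambda=1/\varepsilon_\lambda$ for every literal.
>
> **For** $t=1,\dots,T$:
>
> 1. Set the prices $\pi_\lambda=c_\lambda+1/(\Gamma\varepsilon_\lambda^2)$.
> 2. Find a proposal $(M,x)$ whose price $\langle x,\pi\rangle$ is at most twice the minimum.
> 3. *(Sampling.)* If $\langle x,\pi\rangle\le2Z$, vote for $M$ and draw $\lambda=(e,\varepsilon,u,\sigma)$ with probability $x_\lambda\pi_\lambda/\langle x,\pi\rangle$. Play $e$, observe $X$, and set $c_\lambda\leftarrow c_\lambda\exp(-\varepsilon\sigma(X-u))$.
> 4. *(Forgetting.)* Otherwise, set $c_\lambda\leftarrow c_\lambda Z/(Z+\Gamma+c_\lambda)$ for every $\lambda$ with $c_\lambda>1/\varepsilon_\lambda$.
> 5. For each $\lambda$ updated in Step 3 or 4, set $c_{\bar\lambda}\leftarrow1/(\varepsilon_\lambda^2c_\lambda)$.
>
> **Return** a super arm with the most votes.

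**Wrong proposals test the right arms.** Every wrong proposal contradicts the true certificate. Opposite literals have reciprocal costs. Hence, when a true literal has little cost left to lose, its opposite is expensive and is drawn more often. The two effects cancel exactly, so every wrong vote makes a fixed amount of expected progress. The analysis tracks only the true certificate and uses no union bound.

**Forgetting repairs bad luck.** Unlikely samples can make the true certificate so expensive that it is never proposed again. Step 4 runs only when all proposals are expensive, the true one included. In that case it helps the wrongly discredited part of the true certificate more than it hurts the rest. This is what separates the search cost from $\ln\delta^{-1}$. The step is loosely analogous to weight sharing for experts [15].

**Theorem 1 (Fixed-budget Upper Bound).** *There is a universal constant $C$ such that BCert returns $M_*$ with probability at least $1-\delta$ whenever some certificate satisfies*
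$$T\ge C\,\big(A^2+H\ln\delta^{-1}\big).$$

**No dependence on unnecessary arms.** The algorithm knows neither the certificate nor $A$ and $H$, and the theorem applies even when $T\ll n$. If an upper bound $\bar H\ge H$ is known, one can take $L=T/(2C\bar H)$. This gives error $\exp(-\Omega(T/\bar H))$ for all $T\ge2C\max\{A^2,\bar H\}$. We have not optimized the constants.

When most arms are necessary, $A^2$ can exceed the sums in [11]. The two guarantees can be combined. Run their algorithm BLUCB with error $\delta/2$ on half of the budget, and call BCert with error $\delta/2$ only if BLUCB has not stopped. Up to a constant, this attains the smaller of the two bounds.

**Time complexity.** Step 2 reduces in polynomial time to minimizing a sum of nonnegative weights over $\mathcal M$ (Lemma 5). This covers directed and undirected $s$-$t$ paths, maximum cardinality matchings and spanning trees. The other steps take $O(nT)$ real operations per round.

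## 4 Lower Bounds

In this section, rewards are Gaussian with variance one. Let $\mathcal W(k,\Delta)$ be the family of instances on $k$ disjoint paths described in Section 1. Each has $A=(2k-1)/\Delta$ and $H=(2k-1)/\Delta^2$.

**Theorem 2 (Fixed-budget Lower Bound).** *Let $k\ge4$, $\Delta\in(0,1]$ and $\delta\le1/\mathrm e$. An algorithm with error at most $\delta$ on every instance of $\mathcal W(k,\Delta)$ needs*
$$T=\Omega\big(A^2+H\ln\delta^{-1}\big),$$
*even if it knows $k$, $\Delta$ and $\delta$.*

Every pair $(A,H)$ arising from Definition 1 is realized, up to constant factors, by $\Delta=A/H$ and $k=\lceil A^2/H\rceil+3$. Hence Theorem 1 is optimal as a function of $A$, $H$ and $\delta$ throughout their range.

Next, consider $\mathcal M=\{\{n\},[n-1]\}$, which is a direct edge in parallel with a long path. For $\Delta\le\frac12$, let $v$ have mean $\Delta$ on arm $n$ and $2\Delta$ elsewhere. For $j<n$, let $w^j$ be $v$ with arm $j$ lowered to $0$. Each $w^j$ has $A=2/\Delta$ and $H=2/\Delta^2$.

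**Theorem 3 (Limits of Other Settings).**

*(i) An algorithm with budget $T$ and error at most $\frac12$ on $v$ has error at least $\frac14\exp(-4\Delta^2T/(n-1))$ on some $w^j$.*

*(ii) For $\delta\le0.1$, every $\delta$-correct FC algorithm uses $\Omega(n/\Delta^2)$ samples in expectation on some $w^j$.*

BCert needs only $O(\Delta^{-2}\ln\delta^{-1})$ samples on every $w^j$. Part (i) shows that this requires giving up on instances whose certificates exceed the budget, and the input $\delta$ determines which those are. An untuned algorithm whose error tends to zero on all instances cannot have error $\exp(-\Omega(T/H))$. A similar obstruction appears for the positivity problem in [10].

## 5 Extension to General Reward Functions

An *identification problem* is a known, non-constant map $\mathrm{ans}$ from $[0,1]^n$ to a finite set. For CPE with an arbitrary reward function, $\mathrm{ans}(w)$ is the best super arm, with a separate answer for ties. We assume no monotonicity, continuity or convexity.

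**Definition 2 (Valid Allocations and Boxes).** A vector $\tau\in\mathbb R_+^n$ is *valid* for $w$ if $\mathrm{ans}(v)=\mathrm{ans}(w)$ for all $v\in[0,1]^n$ with $\sum_e\tau_e(v(e)-w(e))^2<1$. A set $Q\subseteq[n]$ with radii $d_e\in(0,1]$ is a *valid box* for $w$ if the same holds whenever $|v(e)-w(e)|<d_e$ for all $e\in Q$.

Valid allocations are the feasible points of the usual lower-bound program. With Gaussian rewards, every FC algorithm that is $\delta$-correct for $\mathrm{ans}$ needs at least $2\inf_\tau\|\tau\|_1\ln\frac1{2.4\delta}$ samples in expectation [19, 13, 8].

Algorithm GenCert applies sampling and forgetting to allocations. Its parameters are
$$\ell=\ln 3T,\quad Z=\frac{T}{768L},\quad \beta=\frac{L}{\sqrt{T\ell}},\quad \gamma_s=\min\{1,\beta\sqrt s\},\quad \rho_s=\frac{s}{\gamma_s},\quad h_s=\min\Big\{\frac12,\frac{\rho_s}{\gamma_sZ^2}\Big\}.$$
A *cell* is a pair $(e,s)$, where $s\in[\frac1{4n},T]$ is an integer power of two. Let $K(\tau)$ be the set of cells with $s\le\tau_e$.

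> **Algorithm 2: GenCert, for any identification problem in the FB setting**
>
> **Input:** $\mathrm{ans}$, $T$ and $\delta$. Give each cell a count $\nu_{e,s}=1$ and an estimate $\mu_{e,s}=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Look for $v\in[0,1]^n$ and $\tau'$ valid for $v$ such that $\sum_{(e,s)\in K(\tau')}\rho_s\big(1+\nu_{e,s}(v(e)-\mu_{e,s})^2\big)<Z$.
> 2. *(Sampling.)* If such a pair exists, vote for $\mathrm{ans}(v)$. Draw a cell $(e,s)$ in proportion to its term in the sum, play $e$ and observe $X$. In that cell, replace $\mu$ by the projection of $(\nu\mu+X)/(\nu+1)$ onto $[0,1]$, and then replace $\nu$ by $\nu+1$.
> 3. *(Forgetting.)* Otherwise, multiply every count $\nu_{e,s}\ge2$ by $1-h_s$.
>
> **Return** an answer with the most votes.

**Theorem 4 (General Fixed-budget Upper Bound).** *There is a universal constant $C$ such that the following hold for every identification problem and every $w\in[0,1]^n$.*

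*(i) GenCert returns $\mathrm{ans}(w)$ with probability at least $1-\delta$ whenever some valid allocation $\tau$ satisfies*
$$T\ge C\,\big(\|\tau\|_1\ln\delta^{-1}+S\ln 2S\big),\qquad S=\Big(\sum_e\sqrt{\tau_e}\Big)^2 .$$

*(ii) BCert, with the proposals of Appendix C.2, does so whenever some valid box satisfies*
$$T\ge C\Big(\Big(\sum_{e\in Q}d_e^{-1}\Big)^2+\sum_{e\in Q}d_e^{-2}\,\ln\delta^{-1}\Big).$$

**The support replaces the number of arms.** If $\tau$ is supported on $k$ arms, then $S\le k\|\tau\|_1$. The budget is then $O\big(\|\tau\|_1(\ln\delta^{-1}+k\ln(2k\|\tau\|_1))\big)$, although the learner knows neither $\tau$ nor its support.

In CPE-B, the radii $d_e=\Delta_e/2$ and the allocation $\tau_e=4/\Delta_e^2$ on a certificate are valid, by (3) below. Theorem 2 therefore shows that (ii) is optimal as a general bound, and that (i) is optimal apart from the factor $\ln 2S$. Theorem 4 concerns samples only. We do not claim polynomial running time for arbitrary maps.

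## 6 Conclusion and Future Work

The budget needed to find a unique answer is bounded in terms of the arms needed to verify it, however many other arms there are. For CPE-B, we determined the optimal bound in terms of $A$, $H$ and $\delta$, and attained it in polynomial time on the standard decision classes.

It remains open whether the factor $\ln 2S$ in Theorem 4 is necessary. Problems with several correct answers need a different measure. For example, finding an arm with mean above $\frac12$ has a one-arm certificate and can still require $\Omega(n)$ samples.

# Appendix

## A Proofs for Algorithm BCert

### A.1 Error Probability

We first establish Lemmas 1–4.

**Lemma 1 (Encoding).**

*(i) Over $\lambda\in\Lambda_\sigma(e,a,d)$, we have $\sum\varepsilon_\lambda^{-1}\le48/d$ and $\sum\varepsilon_\lambda^{-2}\le192/d^2$.*

*(ii) If $a-b\ge\max\{d,d'\}$, then some literal of $\Lambda_+(e,a,d)$ has its opposite in $\Lambda_-(e,b,d')$.*

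*Proof.* (i) Each scale $\varepsilon>d/6$ contributes at most four literals. Summing the geometric series gives both bounds.

(ii) Let $\varepsilon$ be the power of two with $3\varepsilon\le a-b<6\varepsilon$. Then $\varepsilon>\max\{d,d'\}/6\ge1/(6T)$. Let $u$ be the largest multiple of $\varepsilon$ not exceeding $a-\varepsilon$. Then $a-u\in[\varepsilon,2\varepsilon)$ and $u-b\in(\varepsilon,5\varepsilon)$. In particular $u\in[0,1]$, and $(e,\varepsilon,u,+1)$ is the required literal. ∎

The next three lemmas hold for any family of proposals, each consisting of an answer and a nonnegative vector $x$. Call a nonempty set $Y$ of true literals a *witness* if the following hold.

- **(W1)** The correct answer together with $\mathbf 1_Y$ is a proposal.
- **(W2)** Every proposal with a wrong answer satisfies $\sum_{\lambda\in Y}x_{\bar\lambda}\ge1$.
- **(W3)** $T\ge384\big(\sum_{\lambda\in Y}\varepsilon_\lambda^{-1}\big)^2$ and $T\ge192L\sum_{\lambda\in Y}\varepsilon_\lambda^{-2}$.

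Fix a witness $Y$. Since $T=6Z^2$ and $\Gamma=Z/(4L)$, (W3) gives
$$\sum_{\lambda\in Y}\Big(\frac1{\varepsilon_\lambda}+\frac1{\Gamma\varepsilon_\lambda^2}\Big)\le\frac Z8+\frac Z8=\frac Z4. \tag{2}$$
Define the potential
$$W=\prod_{\lambda\in Y}\Big(1+\frac{c_\lambda}{\Gamma}\Big)\ge1 .$$
Primes denote values after the current round, and expectations are conditional on the past. The algorithm maintains $c_\lambda c_{\bar\lambda}=\varepsilon_\lambda^{-2}$. The set $Y$ contains no opposite pair, because its literals are true.

**Lemma 2 (Sampling).** *In a sampling round with vector $x$,*
$$\mathbb E[W'/W]\le1-\frac1{6\Gamma Z}\sum_{\lambda\in Y}x_{\bar\lambda}.$$

*Proof.* The potential changes only if the drawn literal is $\lambda$ or $\bar\lambda$ for some $\lambda=(e,\varepsilon,u,\sigma)\in Y$. In both cases $c_\lambda$ is multiplied by $\exp(-\varepsilon\sigma(X-u))$, and the other factors of $W$ are unchanged.

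Since $\lambda$ is true and $\varepsilon\le1$, this multiplier has mean at most $\exp(-\varepsilon^2+\varepsilon^2/2)\le1-\varepsilon^2/3$. Given such a draw, the mean of $W'/W$ is therefore at most
$$1-\frac{\varepsilon^2c_\lambda}{3(\Gamma+c_\lambda)}.$$
The literal $\bar\lambda$ is drawn with probability at least $x_{\bar\lambda}\pi_{\bar\lambda}/(2Z)$, where
$$\pi_{\bar\lambda}=\frac1{\varepsilon^2c_\lambda}+\frac1{\Gamma\varepsilon^2}=\frac{\Gamma+c_\lambda}{\Gamma\varepsilon^2c_\lambda}.$$
The product of this probability and the decrease is at least $x_{\bar\lambda}/(6\Gamma Z)$. Summing over $\lambda\in Y$ proves the lemma. ∎

**Lemma 3 (Forgetting).** *In a forgetting round, $W'\le\exp(-1/5)\,W$.*

*Proof.* Every proposal has price greater than $Z$, so $\sum_{\lambda\in Y}\pi_\lambda>Z$ by (W1). Let $Y_1=\{\lambda\in Y:c_\lambda>1/\varepsilon_\lambda\}$. By (2), $\sum_{\lambda\in Y_1}c_\lambda>3Z/4$.

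For $\lambda\in Y_1$, Step 4 gives
$$\frac{\Gamma+c'_\lambda}{\Gamma+c_\lambda}=\Big(1+\frac{c_\lambda}{Z+\Gamma}\Big)^{-1}.$$
Since $\Gamma\le Z/4$, the product of these ratios is at most $(1+\frac35)^{-1}=\frac58$.

For $\lambda\in Y\setminus Y_1$, either $c_\lambda$ is unchanged or
$$c'_\lambda=c_\lambda\Big(1+\frac{\Gamma+c_{\bar\lambda}}Z\Big)=c_\lambda+\frac{\Gamma c_\lambda+\varepsilon_\lambda^{-2}}Z .$$
Using $c_\lambda\le1/\varepsilon_\lambda$, we get
$$\frac{\Gamma+c'_\lambda}{\Gamma+c_\lambda}\le1+\frac{c'_\lambda-c_\lambda}\Gamma\le\exp\Big(\frac1Z\Big(\frac1{\varepsilon_\lambda}+\frac1{\Gamma\varepsilon_\lambda^2}\Big)\Big).$$
By (2), the product of these ratios is at most $\exp(1/4)$. Finally, $\frac58\exp(1/4)<\exp(-1/5)$. ∎

**Lemma 4 (Correctness).** *If a witness exists, Algorithm 1 errs with probability at most $\delta$.*

*Proof.* Let $\kappa=1/(6\Gamma Z)=4L/T$. Since $Y$ is nonempty, (2) gives $\Gamma Z\ge4$, so $\kappa<1/5$. Let $N_t$ count the rounds up to $t$ that do not vote for the correct answer. Whether a round is counted is decided before its literal is drawn.

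By (W2) and Lemmas 2 and 3, $W_t\exp(\kappa N_t)$ is a supermartingale. By (2), $W_0\le\exp(Z/(4\Gamma))=\exp(L)$. An error requires $N_T\ge T/2$. Since $W_T\ge1$, Markov's inequality gives
$$\Pr[N_T\ge T/2]\le\exp(L-\kappa T/2)=\delta.\qquad∎$$

Now we prove Theorem 1.

*Proof of Theorem 1.* We construct a witness, taking $C=2^{24}$. Let $\theta_*=(\mathtt{OPT}+\mathtt{SEC})/2$. Definition 1 gives
$$w(e)-\theta_*\ge\Delta_e/2\quad(e\in M_*),\qquad \theta_*-w(e)\ge\Delta_e/2\quad(e\in B). \tag{3}$$
Round $\theta_*$ to a nearest point $\theta^\circ\in G$. Round $w(e)$ to $a_e^\circ\in G$, downwards for $e\in M_*$ and upwards for $e\in B$. The budget assumption gives $1/T\le\Delta_e/8$. Hence $a^\circ_e>\theta^\circ$ on $M_*$, $a^\circ_e<\theta^\circ$ on $B$, and $d_e:=|a_e^\circ-\theta^\circ|\ge\Delta_e/4$. Put
$$Y=\bigcup_{e\in M_*}\Lambda_+(e,a_e^\circ,d_e)\ \cup\ \bigcup_{e\in B}\Lambda_-(e,a_e^\circ,d_e).$$

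All these literals are true. Taking $\theta=\theta^\circ$ and $y=\mathbf 1_B$ in (1) gives (W1). Lemma 1(i) gives $\sum_Y\varepsilon_\lambda^{-1}\le192A$ and $\sum_Y\varepsilon_\lambda^{-2}\le3072H$, which implies (W3).

For (W2), take a proposal (1) with $M\ne M_*$.

*Case (i): $\theta\ge\theta^\circ$.* There is an arm $e\in M\cap B$, and $a_e>\theta\ge\theta^\circ>a_e^\circ$. Thus $a_e-a_e^\circ\ge\max\{a_e-\theta,d_e\}$. By Lemma 1(ii), some $\lambda\in Y$ has $x_{\bar\lambda}\ge1$.

*Case (ii): $\theta<\theta^\circ$.* Every $e\in M_*$ has $a_e^\circ>\theta^\circ>\theta>b_e$. By Lemma 1(ii), some $\lambda\in Y$ on arm $e$ has $x_{\bar\lambda}\ge y_e$. These literals are distinct, and $\sum_{e\in M_*}y_e\ge1$ because $M_*\ne M$.

So (W2) holds, and in particular $Y$ is nonempty. Lemma 4 completes the proof. ∎

### A.2 Implementation of Step 2

Round each price up to a power of two. An exact minimizer for the rounded prices is within a factor of two for the original prices. The rounded prices have bit length polynomial in $T$, $L$ and the magnitudes of the observed rewards.

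We use the following form of the ellipsoid method [14, Chapter 6]. A rational linear program with constraints of polynomial bit length, a finite optimum and a polynomial-time separation oracle can be solved in polynomial time. The method also finds polynomially many constraints that by themselves give the same optimal value.

**Lemma 5 (Cheapest Proposal).** *Suppose that sums of nonnegative weights can be minimized over $\mathcal M$ in polynomial time. Then a cheapest proposal can be found in time polynomial in $n$, $T$ and the bit length of the prices.*

*Proof.* Enumerate $\theta\in G\setminus\{0,1\}$. For each arm, choose $a_e$ and $b_e$ to minimize the prices of its two literal sets in (1), and call these prices $p_e$ and $r_e$. It remains to minimize $p(M)+\mathrm{LP}(M)$, where $p(M)=\sum_{e\in M}p_e$ and
$$\mathrm{LP}(M)=\min\Big\{\langle r,y\rangle:\ y\ge0,\ \sum_{e\in M'}y_e\ge1\ \text{ for all }M'\in\mathcal M\setminus\{M\}\Big\}.$$

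For a given $M$, every other super arm omits some $e\in M$. To separate $y\ge0$, we try each $e\in M$, replace $y_e$ by $1$, and look for a super arm of weight less than $1$. Thus $\mathrm{LP}(M)$ can be solved in polynomial time.

Let $\mathrm{LP}_0$ be the program with constraints for all super arms. Solve it, and obtain a polynomial-size family $\mathcal F\subseteq\mathcal M$ whose constraints give the same value. For $M\notin\mathcal F$, all these constraints occur in $\mathrm{LP}(M)$, so $\mathrm{LP}(M)=\mathrm{LP}_0$. If $M_p$ minimizes $p(\cdot)$, then every such $M$ satisfies
$$p(M)+\mathrm{LP}(M)\ge p(M_p)+\mathrm{LP}(M_p).$$
It therefore suffices to evaluate the members of $\mathcal F\cup\{M_p\}$. ∎

## B Proofs of the Lower Bounds

We use [19, Lemma 1]. For Gaussian instances $v,w$, a bounded stopping time, and an event $E$ determined by that time,
$$\tfrac12\sum_e\mathbb E_v[\text{plays of }e]\,(v(e)-w(e))^2\ \ge\ \mathrm{kl}\big(\Pr\nolimits_v[E],\Pr\nolimits_w[E]\big). \tag{4}$$
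The binary relative entropy satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

*Proof of Theorem 2.* For $j\in[k]^k$, let $v^j$ have mean $0$ on edge $j_i$ of each path $i$, and mean $\Delta$ elsewhere. Let $w^{j,i}\in\mathcal W(k,\Delta)$ be obtained by raising edge $j_i$ of path $i$ to $\Delta$. We do not require correctness on $v^j$.

*The search term.* Let $m=\lfloor k/(16\Delta^2)\rfloor$. Let $E_i$ be the event that the algorithm plays edges of path $i$ more than $m$ times or returns path $i$. Stop the run when it ends or when it requests play number $m+1$ on path $i$. The stopped run determines $E_i$.

Fix all coordinates of $j$ except $j_i$, and note that $w^{j,i}$ does not depend on $j_i$. Apply (4) with expectations under $w^{j,i}$ and alternative $v^j$. Averaged over $j_i$, the left side is at most $\Delta^2m/(2k)\le1/32$. So the two probabilities of $E_i$ differ by at most $1/8$ on average. For uniform $j$, it follows that
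$$\mathbb E_j\Pr\nolimits_{v^j}[E_i]\ge1-\delta-\tfrac18\ge\tfrac12 .$$
In any run, at most $1+T/(m+1)$ of the events $E_i$ occur. Hence
$$T\ge(m+1)(k/2-1)\ge k^2/(64\Delta^2). \tag{5}$$

*The confidence term.* Fix $j$. Under $v^j$, let $t_i$ be the expected number of plays of edge $j_i$ of path $i$, and let $p_i$ be the probability of returning path $i$. Since $\sum_i(t_i/T+p_i)\le2$, some $i$ has $t_i\le2T/k$ and $p_i\le2/k\le\frac12$. Apply (4) to $v^j$, $w^{j,i}$ and the event that path $i$ is not returned. This gives
$$T\Delta^2/k\ge L/2-\ln2 .$$
Together with (5) and $k\ge4$, we obtain $kL/\Delta^2\le2T+k\ln4/\Delta^2\le25T$. This and (5) prove the theorem. ∎

*Proof of Theorem 3.* (i) Under $v$, some arm $j<n$ is played at most $T/(n-1)$ times in expectation. Let $E$ be the event that the long path is returned. It has probability at least $\frac12$ under $v$, and it is an error under $w^j$. By (4),
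$$\frac{2\Delta^2T}{n-1}\ge\frac12\ln\frac1{\Pr_{w^j}[E]}-\ln2,$$
which is the claim.

(ii) Truncate the FC algorithm at $T=\lfloor(n-1)/(8\Delta^2)\rfloor$ plays, and return the long path if it has not stopped. The error on $v$ is at most $\delta$. By (i), the error on some $w^j$ is at least $\frac14\exp(-1/2)>0.15$. On that instance, the original algorithm uses more than $T$ plays with probability at least $0.05$. ∎

## C Proofs for General Reward Functions

### C.1 Proof for Algorithm GenCert

The choice in Step 1 can be made measurably. For each answer and each set of cells, restrict $v$ to a countable dense subset of the eligible vectors. The sum in Step 1 is continuous in $v$ and the inequality is strict, so this does not change whether a pair exists.

The first lemma is a hybrid argument of the kind used for total functions in query complexity [2]. The second uses Gaussian mixing, as in self-normalized bounds [1].

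**Lemma 6 (Conflict).** *If $\tau$ is valid for $w$, $\tau'$ is valid for $v$, and $\mathrm{ans}(v)\ne\mathrm{ans}(w)$, then*
$$\sum_e\min\{\tau_e,\tau'_e\}\,(v(e)-w(e))^2\ge1.$$

*Proof.* Let $z(e)=w(e)$ if $\tau_e\ge\tau'_e$, and $z(e)=v(e)$ otherwise. The sum equals $\sum_e\tau_e(z(e)-w(e))^2+\sum_e\tau'_e(z(e)-v(e))^2$. If it were less than $1$, then $\mathrm{ans}(z)$ would equal both answers. ∎

For a cell $(e,s)$ with state $(\nu,\mu)$, write
$$D=\mu-w(e),\qquad q=\nu D^2,\qquad F=\frac{T+1}\nu\exp(q/4).$$
Throughout the run, $1\le\nu\le T+1$ and $|D|\le1$. In particular $F\ge1$.

**Lemma 7 (One Observation).** *If a cell is drawn in Step 2, then for every $\gamma\in(0,1]$,*
$$\mathbb E[(F'/F)^\gamma]\le1-\frac\gamma{24}\Big(\frac1\nu+D^2\Big).$$

*Proof.* Let $\xi=X-w(e)$. Projection does not increase the error, so $q'\le(\nu D+\xi)^2/(\nu+1)$. For an independent standard Gaussian $g$, we have $\exp(z^2/4)=\mathbb E\exp(gz/\sqrt2)$. Taking the expectation over $\xi$ first gives
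$$\mathbb E\exp(q'/4)\le\mathbb E\exp\Big(\frac{g\nu D}{\sqrt{2\nu+2}}+\frac{g^2}{4\nu+4}\Big)=\sqrt{\frac{2\nu+2}{2\nu+1}}\,\exp\Big(\frac q4-\frac q{8\nu+4}\Big).$$
Also,
$$\frac\nu{\nu+1}\sqrt{\frac{2\nu+2}{2\nu+1}}\le\frac{2\nu}{2\nu+1}\le\exp\Big(-\frac1{2\nu+1}\Big).$$
Since $\nu\ge1$, these give $\mathbb E[F'/F]\le\exp(-(1/\nu+D^2)/12)$. The lemma follows from Jensen's inequality and $\exp(-z)\le1-z/2$ on $[0,1]$. ∎

Now we prove Theorem 4(i).

*Proof of Theorem 4(i).* Since $\mathrm{ans}$ is not constant, validity forces $S\ge\|\tau\|_1\ge1$. The function $T/\ln3T$ is increasing for $T\ge1$. Thus, for a large enough universal $C$, the budget assumption implies
$$T\ge2^{36}S\ell\qquad\text{and}\qquad T\ge2^{36}\|\tau\|_1L. \tag{6}$$

Let $K=K(\tau)$. Summing geometric series gives $\sum_Ks\le2\|\tau\|_1$ and $\sum_K\sqrt s\le4\sqrt S$. Since $\rho_s\le s+\sqrt s/\beta$, (6) gives
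$$P:=\sum_K\rho_s\le2\|\tau\|_1+\frac{4\sqrt{ST\ell}}L\le\frac{T}{2^{15}L}\le\frac Z{22}.$$
For cells in $K$, we have $\rho_s/\gamma_s=\max\{s,\beta^{-2}\}\le Z^2/2$. Indeed, $s\le P\le Z/22$, $Z\ge1$, and $(\beta Z)^{-2}=768^2\ell/T\le\frac12$. Hence $\gamma_sh_s=\rho_s/Z^2$ on $K$.

Define $W=\prod_{(e,s)\in K}F_{e,s}^{\gamma_s}\ge1$. Initially every $F$ is at most $3T$, so
$$\ln W_0\le\ell\sum_K\gamma_s\le4\beta\ell\sqrt S=4L\sqrt{S\ell/T}\le L .$$

*Case (i): a forgetting round.* The pair $(w,\tau)$ fails the test in Step 1, so $\sum_K\rho_s(1+q)\ge Z$. Cells with $\nu<2$ have $q<2$. Therefore the cells of $K$ with $\nu\ge2$ satisfy $\sum\rho_sq\ge Z-3P$. Each of these changes $\ln W$ by
$$\gamma_s\big(-h_sq/4-\ln(1-h_s)\big)\le\gamma_sh_s(2-q/4).$$
The total change is at most
$$\frac1{Z^2}\Big(2P-\frac{Z-3P}4\Big)\le-\frac1{8Z}.$$

*Case (ii): a sampling round with pair $(v,\tau')$.* Cells outside $K$ do not affect $W$. A cell of $K\cap K(\tau')$ is drawn with probability at least $\rho_s(1+\nu(v(e)-\mu)^2)/Z$. We have $\rho_s\gamma_s=s$ and
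$$\big(1+\nu(v(e)-\mu)^2\big)\Big(\frac1\nu+D^2\Big)\ge(v(e)-\mu)^2+D^2\ge\tfrac12(v(e)-w(e))^2 .$$
Lemma 7 now gives
$$\mathbb E[W'/W]\le1-\frac1{48Z}\sum_{(e,s)\in K\cap K(\tau')}s\,(v(e)-w(e))^2. \tag{7}$$

Suppose that the vote is wrong. Arms with $\min\{\tau_e,\tau'_e\}<\frac1{2n}$ contribute at most $\frac12$ to the sum in Lemma 6. Since $\tau_e\le T$, every other arm has a common cell with $s\ge\frac12\min\{\tau_e,\tau'_e\}$. So the sum in (7) is at least $\frac14$.

Let $\kappa=1/(192Z)=4L/T$, and let $N_t$ count the rounds up to $t$ without a correct vote. The two cases show that $W_t\exp(\kappa N_t)$ is a supermartingale. As in Lemma 4, the error probability is at most $\exp(L-\kappa T/2)=\delta$. ∎

### C.2 Proof for Valid Boxes

For every $v\in[0,1]^n$ and every valid box $(Q',d')$ for $v$ with radii at least $1/T$, include the proposal with answer $\mathrm{ans}(v)$ and vector $\mathbf 1_{Y(v,Q',d')}$, where
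$$Y(v,Q',d')=\bigcup_{e\in Q'}\big(\Lambda_+(e,v(e),d'_e)\cup\Lambda_-(e,v(e),d'_e)\big).$$
This is a finite family, determined by $\mathrm{ans}$ and $T$.

*Proof of Theorem 4(ii).* The budget assumption gives $d_e\ge1/T$. Hence $Y=Y(w,Q,d)$ satisfies (W1), and all its literals are true. It is nonempty, because $Q\neq\varnothing$ and each arm of $Q$ contributes a literal of scale $\frac14$. For $C$ large enough, Lemma 1(i) gives (W3).

Take a proposal from $(v,Q',d')$ with a different answer. Suppose that $|v(e)-w(e)|<\max\{d_e,d'_e\}$ for all $e\in Q\cap Q'$. Then in every coordinate, one of $v(e)$ and $w(e)$ satisfies the constraints of both boxes. The boxes would share a point of $[0,1]^n$, which contradicts their validity.

Thus some $e\in Q\cap Q'$ has $|v(e)-w(e)|\ge\max\{d_e,d'_e\}$. Lemma 1(ii) gives (W2), and Lemma 4 completes the proof. ∎
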